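# Learning Log-Linear Models When Every Variable Is Misreported: Generic Identifiability from a Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for misclassification without validation data requires a model of the errors. Identifiability has usually been proved one error model at a time, using a particular link function and some accurately measured variables. We show that in large contingency tables a parameter count can replace these arguments. Let $d$ binary variables follow a log-linear model with all interactions up to a fixed order $r\ge2$, and let each be reported once. Errors may affect every variable and depend on all the true values. We require invertible error matrices of one of two types: either reports are conditionally independent and more often right than wrong within each of a bounded number of latent response styles, or the errors are underreports with dependence of bounded order. For large $d$, consider any such error model with at most $(1-O(\log d/d))\binom d{r-1}$ parameters. We prove that, for every error mechanism in the model and almost every value of the log-linear coefficients, the distribution of the reports determines the true distribution. It also determines the error probabilities at all but a vanishing fraction of the true patterns. For the first type, the count is asymptotically sharp for this joint conclusion. Without any restriction on the dependence among errors, identification can fail with two parameters.

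## 1. Introduction

Surveys and health records rarely contain just one unreliable variable. A subject who conceals smoking may also conceal opioid use. Her recall of either may depend on the health of her child, and the child's diagnosis may itself be miscoded. Errors of this kind affect the exposure, the confounders and the outcome together, and can bias an estimated effect in either direction.

When there are no validation data, one remedy is to fit the distribution of interest and an error model jointly. Adams et al. (2019) developed this *full likelihood* approach for a binary exposure that is underreported at a constant rate, with everything else measured accurately. Their identifiability condition for a single report is that no rescaled propensity function belongs to the propensity model. They asked whether false positives could be allowed, and whether reporting could depend on other variables. Behind these questions lies a general one: **which error models can be learned from the error-prone data alone?**

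Our main result, Theorem 2, answers this question for a large class of problems without using the functional form of the errors. We assume that $d$ binary variables follow a log-linear model of order $r$. Each variable then has a logistic regression on the others with

$$n_1=\sum_{i\le r-1}\binom{d-1}{i}$$

coefficients. We assume that the error matrices are invertible, and that the errors are of one of the two types in the abstract. For large $d$, the result is:

> If the error model has slightly fewer parameters than one of these regressions, then almost every true distribution is identified.

Here "slightly fewer" means $(1-O(\log d/d))\,n_1$. The error probabilities may be logistic regressions, probit regressions or neural networks in the true values. No variable needs to be accurate, and no instrument or second measurement is needed. Identification is global: the truth is generic, but the competing explanation is arbitrary within the model. The error probabilities are also identified at nearly all true patterns, and with $n_1+1$ parameters this can fail at every pattern (Section 5).

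The proof rests on a rigidity property of log-linear models (Proposition 1). If an invertible linear map sends a subvariety of small codimension back into the model, then the map is a rescaling and relabeling of cells, up to a perturbation of small rank.

## 2. Background

### 2.1 Measurement error bias

Let $p$ be the vector of true cell probabilities and $q$ the vector of reported ones. Any misclassification mechanism acts linearly, $q=Tp$, where $T$ contains the probabilities of each report given each true pattern. An analysis that ignores the errors estimates features of $q$ in place of those of $p$. Errors are *differential* when the error in one variable depends on the true values of others. They are *dependent* when the reports remain associated given all the true values. We allow both.

### 2.2 Adjusting for the bias

**Auxiliary data:** A validation sample reveals $T$ directly (Carroll et al., 2006). Instruments or conditionally independent repeated measurements can take its place (Mahajan, 2006; Hu, 2008; Zhou & Tchetgen Tchetgen, 2024; Egami & Shin, 2026).

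**Sensitivity analysis:** One may report all the conclusions compatible with a range of matrices $T$. Imai & Yamamoto (2010) derive bounds of this kind for differential error.

**Full likelihood:** One may restrict both $p$ and $T$ so that the factorization $q=Tp$ is unique. Whether such restrictions deserve trust is debated (Gustafson, 2005; Sólymos et al., 2012; Knape & Korner-Nievergelt, 2015), in part because a small change of link function can destroy uniqueness. We keep a parametric assumption on $p$ and show that the form of the model for $T$ can be left almost free.

## 3. Model

Let $A=(A_1,\dots,A_d)$ collect the exposure, the outcome and the covariates. It takes values in $\mathcal A=\{0,1\}^d$, and we identify a pattern $a$ with its set of ones. Write $a^F=\prod_{j\in F}a_j$ and $\binom d{\le r}=\sum_{i\le r}\binom di$. Throughout, $d\ge4$, $2\le r\le d$ and $n=\binom d{\le r}$. The true distribution is

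$$p_\theta(a)\ \propto\ \exp\sum_{1\le|F|\le r}\theta_Fa^F,\qquad\theta\in\mathbb R^{n-1}.$$

Quantities such as the covariate-adjusted risk difference are smooth functions of $\theta$.

We observe only a report $\tilde A\in\mathcal A$. An *error matrix* $T$ has entries $T(\tilde a\mid a)=P(\tilde A=\tilde a\mid A=a)$, and $T_a$ denotes its column $T(\cdot\mid a)$. The observed distribution is $Tp_\theta$.

An *error model with $m$ parameters* is any set $\mathcal T$ of invertible error matrices whose Hausdorff dimension is at most the integer $m$. This includes every family $\{T_\beta\}$ of invertible error matrices that is locally Lipschitz in a parameter $\beta\in\mathbb R^m$.

We consider two types of dependence among the errors.

**Type S ($\kappa$ response styles).** The columns are mixtures

$$T_a=\sum_{i=1}^\kappa\omega_i(a)\,T_a^{(i)},\qquad\omega_i(a)\ge0,\quad\sum_i\omega_i(a)=1.$$

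Each $T^{(i)}$ is an invertible error matrix under which, given $A=a$, the $d$ reports are independent and each is wrong with probability less than $1/2$. The error probabilities and the weights may depend on all of $a$. False positives are allowed. The case $\kappa=1$ is conditional independence of the reports.

**Type U (underreporting of order $t$).** Here $T(\tilde a\mid a)=0$ unless $\tilde a\subseteq a$. The set $Z\subseteq a$ of concealed items has probability

$$T(a\setminus Z\mid a)=T(a\mid a)\prod_{F\subseteq Z,\ 1\le|F|\le t}\lambda_F(a),$$

where the $\lambda_F$ are arbitrary nonnegative functions. Such a matrix is triangular with positive diagonal, so it is automatically invertible. Concealment probabilities may exceed $1/2$. The mechanism of Adams et al. (2019) has $t=1$, with $\lambda_{\{j\}}=\tau/(1-\tau)$ for the exposure and zero for the other variables.

## 4. Identifiability

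If $Tp_\theta=T'p_{\theta'}$, then $M=T'^{-1}T$ maps one point of the log-linear model to another. We first study a single $M$, then let $T'$ range over an error model, and finally use the two types of Section 3.

Fix an integer $u\ge1$ such that

$$m+1<\binom u{\le r-1},\qquad\text{and put}\qquad D=d\,2^u,\quad R=n^2D.\tag{1}$$

Let $v(a)=(a^F)_{|F|\le r}\in\mathbb Z^n$, including the coordinate $F=\emptyset$. We need two facts about these vectors, which are proved in Appendix A.

**Lemma 1.**

*(a) A nonzero complex multilinear polynomial of degree at most $r$ is nonzero at no fewer than $2^{d-r}$ patterns.*

*(b) If $W\subseteq\mathbb Q^n$ is a subspace of dimension at most $m+1$, the vectors $v(a)$ occupy at least $2^d-D$ distinct cosets of $W$.*

### 4.1 A single competing error matrix

For $w\in(\mathbb C^*)^n$, let

$$\psi_w(a)=w^{v(a)}=\prod_{F\subseteq a,\ |F|\le r}w_F,\qquad\mathcal X=\{\psi_w:w\in(\mathbb C^*)^n\}.$$

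Möbius inversion expresses each $w_F$ as a Laurent monomial in the entries of $\psi_w$. Hence $\mathcal X$ is an algebraic torus of dimension $n$. It contains every $p_\theta$, with $w_F=e^{\theta_F}$ and with $w_\emptyset$ the normalizing factor.

A *monomial matrix* $G$ acts by $(G\psi)(b)=g_b\,\psi(\sigma b)$, where $\sigma$ is a permutation of $\mathcal A$ and all $g_b\ne0$.

**Proposition 1.** *Assume (1) and $3R<2^{d-r}$. Let $\mathcal Y\subseteq\mathcal X$ be an irreducible subvariety of dimension $k\ge n-m$. Let $M$ be an invertible matrix that maps a Zariski dense subset of $\mathcal Y$ into $\mathcal X$. Then there are a monomial matrix $G$ and a set $\mathcal A_1\subseteq\mathcal A$ such that*

$$\operatorname{rank}(M-G)\le R,\qquad|\mathcal A\setminus\mathcal A_1|\le R,$$

*and $(M\psi)(b)=(G\psi)(b)$ for all $\psi\in\mathcal Y$ and $b\in\mathcal A_1$. Outside $\mathcal A_1$ we may take $g_b=1$.*

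**Proof.** Let $K$ be the field of rational functions on $\mathcal Y$. Let $x_a\in K$ be the coordinate functions, and put $y_b=\sum_aM_{ba}x_a$. By hypothesis,

$$x_a=w^{v(a)},\qquad y_b=w'^{\,v(b)}$$

for nonzero elements $w_F,w'_F$ of $K$. Because $M$ is invertible, the $x_a$ and the $y_b$ span the same complex vector space $V\subseteq K$. For the same reason, $K=\mathbb C(w)=\mathbb C(w')$.

*Step 1: a valuation.* Choose a transcendence basis of $K$ from among the $w_F$, and assign its $k$ members real weights that are linearly independent over $\mathbb Q$. The least weight of a monomial in a polynomial defines a valuation on the field they generate. Its residue field is $\mathbb C$. Extend it to a real valuation $\nu$ on the finite extension $K$. The residue field is still $\mathbb C$, since $\mathbb C$ is algebraically closed.

Elements with distinct values are linearly independent over $\mathbb C$. If $\nu(f)=\nu(g)$, then $\nu(f-cg)>\nu(f)$ for some constant $c$. Consequently:

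$$\text{the nonzero elements of an }s\text{-dimensional subspace of }K\text{ take exactly }s\text{ values.}\tag{2}$$

Let $E=\{\nu(x_a):a\in\mathcal A\}$. The linear map $\ell:\mathbb Q^n\to\mathbb R$ given by $\ell(z)=\sum_Fz_F\nu(w_F)$ sends $v(a)$ to $\nu(x_a)$. Its kernel has dimension at most $n-k\le m$, so Lemma 1(b) gives $|E|\ge2^d-D$.

For real $\gamma\ne0$, the subspace $\ell^{-1}(\mathbb Q\gamma)$ has dimension at most $m+1$. By Lemma 1(b), $E$ meets at least $2^d-D$ cosets of $\mathbb Q\gamma$. Since $E$ is finite, each of these cosets contains an $e\in E$ with $e-\gamma\notin E$. Thus

$$|E|\ge2^d-D,\qquad|E\cap(E+\gamma)|\le D\quad\text{for all }\gamma\ne0.\tag{3}$$

*Step 2: multiplication has a small kernel.* Let $\Lambda\subseteq K^k$ be any complex subspace of finite dimension $s$. Define

$$\mu:\mathbb C^{\mathcal A}\otimes\Lambda\to K^k,\qquad\mu(e_a\otimes\xi)=x_a\xi.$$

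We claim that

$$\dim\ker\mu\le\binom{s+1}2D.\tag{4}$$

Define the *leading term* of a nonzero $\xi\in K^k$ to be $(i,\nu(\xi_i))$, where $\xi_i$ is its first nonzero coordinate. Vectors with distinct leading terms are linearly independent over $\mathbb C$. Applying (2) one coordinate at a time gives a basis of $\Lambda$ with distinct leading terms $(i_1,\gamma_1),\dots,(i_s,\gamma_s)$.

The image of $\mu$ therefore realizes every leading term in $\bigcup_l\{i_l\}\times(E+\gamma_l)$. By (3), this union has at least $s(2^d-D)-\binom s2D$ elements. Subtracting from $s2^d$ proves (4).

*Step 3: the two sets of monomials are multiplicatively dependent.* Let $\nabla:K\to K^k$ be the gradient with respect to the transcendence basis. Its kernel is $\mathbb C$. Put

$$\xi_a=\frac{\nabla x_a}{x_a}=\sum_Fa^F\frac{\nabla w_F}{w_F},\qquad\eta_b=\frac{\nabla y_b}{y_b}=\sum_Fb^F\frac{\nabla w'_F}{w'_F}.$$

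Let $\Lambda$ be the complex span of all these vectors, so that $s\le2n$. Differentiating $y_b=\sum_aM_{ba}x_a$ shows that

$$\zeta_b=\sum_aM_{ba}\,e_a\otimes(\eta_b-\xi_a)\ \in\ \ker\mu.$$

Let $\varphi$ be a linear functional on $\Lambda$ that vanishes on every $\xi_a$. Applying $\varphi$ to the second factor of $\zeta_b$ gives $\varphi(\eta_b)$ times row $b$ of $M$. The rows of $M$ are independent, so (4) yields

$$\#\{b:\varphi(\eta_b)\ne0\}\le\binom{2n+1}2D\le3R<2^{d-r}.$$

But $b\mapsto\varphi(\eta_b)$ is a polynomial of degree at most $r$. By Lemma 1(a) it is zero. Hence every $\eta_b$ lies in the span of the $\xi_a$.

The reverse inclusion follows by exchanging $x$ and $y$, using $M^{-1}$ and a valuation built from $w'$. The two spans are therefore equal, and $s\le n$.

In particular, each $\nabla w_F/w_F$ is a complex linear combination of the $\nabla w'_{F'}/w'_{F'}$. Take residues of the corresponding logarithmic differentials on a smooth projective model of $K$. This shows that the divisor of $w_F$ is a complex combination of the divisors of the $w'_{F'}$. Divisors have integer coefficients, so it is also a rational combination. A function with zero divisor is constant, so some positive power of $w_F$ is a constant times a Laurent monomial in $w'$.

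Return to the valuation $\nu$ of Step 1. It follows that the numbers $\nu(w'_F)$ span a rational vector space of dimension at least $k$. Lemma 1(b) now shows that $E'=\{\nu(y_b):b\in\mathcal A\}$ also has at least $2^d-D$ elements.

*Step 4: matching the cells.* Both $E$ and $E'$ consist of values of elements of $V$. By (2), there are at most $2^d$ such values, so

$$|E\cap E'|\ge2^d-2D.$$

Choose a set $\mathcal A_0$ on which $a\mapsto\nu(x_a)$ is a bijection onto $E$. Choose a set $\mathcal A_2$ on which $b\mapsto\nu(y_b)$ is a bijection onto $E\cap E'$. Define an injection $\sigma:\mathcal A_2\to\mathcal A_0$ by $\nu(x_{\sigma b})=\nu(y_b)$.

Complete $\{x_a:a\in\mathcal A_0\}$ to a basis of $V$ with distinct values. The added elements span a space $V_1$ of dimension at most $D$. For $b\in\mathcal A_2$, expand

$$y_b=\sum_{a\in\mathcal A_0}c_{ba}x_a+f_b,\qquad f_b\in V_1.$$

Since the basis has distinct values, $c_{b,\sigma b}\ne0$, and $c_{ba}=0$ whenever $\nu(x_a)<\nu(y_b)$. Put

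$$\zeta'_b=\sum_{a\in\mathcal A_0}c_{ba}\,e_a\otimes(\eta_b-\xi_a).$$

Then

$$\mu(\zeta'_b)=(y_b-f_b)\eta_b-\nabla(y_b-f_b)=\nabla f_b-f_b\eta_b.$$

This lies in $\nabla V_1+\operatorname{span}(V_1\Lambda)$, which has dimension at most $(n+1)D$. By (4), the $\zeta'_b$ span a space of dimension at most $\big(\binom{n+1}2+n+1\big)D$.

Order $\mathcal A_0$ by increasing value. If $\eta_b\ne\xi_{\sigma b}$, the first nonzero component of $\zeta'_b$ is at $\sigma b$. These $\zeta'_b$ are therefore linearly independent. Hence the set $\mathcal A_1=\{b\in\mathcal A_2:\eta_b=\xi_{\sigma b}\}$ satisfies

$$|\mathcal A\setminus\mathcal A_1|\le\Big(\binom{n+1}2+n+3\Big)D\le R-D,$$

where we used $n\ge5$.

For $b\in\mathcal A_1$ we have $\nabla(y_b/x_{\sigma b})=0$, so $y_b=g_bx_{\sigma b}$ for a nonzero constant $g_b$. Extend $\sigma$ to a permutation and set $g_b=1$ elsewhere. This defines $G$.

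The rows of $M-G$ indexed by $\mathcal A_1$ are linear relations among the $x_a$. These relations form a space of dimension $2^d-\dim V\le D$. There are at most $R-D$ other rows, so $\operatorname{rank}(M-G)\le R$. ∎

Informally, the cell probabilities satisfy very few linear relations, even after $m$ constraints are imposed on the parameters. A transformation that mixed many cells and stayed inside the model would produce too many relations when differentiated.

### 4.2 Arbitrary error models

Each matrix that is far from monomial can mislead us only on a set of codimension greater than $m$. An $m$-parameter family of such sets has measure zero.

**Theorem 1.** *Assume (1) and $3R<2^{d-r}$. Let $\mathcal T$ be any error model with $m$ parameters, and let $T$ be any invertible error matrix. For Lebesgue almost every $\theta$, the following holds. Whenever*

$$T'p_{\theta'}=Tp_\theta\quad\text{with }T'\in\mathcal T,\ \theta'\in\mathbb R^{n-1},$$

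*there is a real monomial matrix $G$ such that $\operatorname{rank}(T-T'G)\le R$ and $p_{\theta'}$ agrees with $Gp_\theta$ outside at most $R$ cells.*

**Proof.** Let $\mathcal B$ consist of the pairs $(M,w)$, with $M$ real and invertible and $w\in(0,\infty)^n$, that have two properties:

- $M\psi_w=\psi_{w'}$ for some $w'\in(0,\infty)^n$.
- There is no real monomial $G$ for which $\operatorname{rank}(M-G)\le R$ and $M\psi_w$ agrees with $G\psi_w$ outside at most $R$ cells.

By the Tarski–Seidenberg theorem, $\mathcal B$ is semialgebraic.

Every fiber $\mathcal B_M$ has dimension at most $n-m-1$. Otherwise its Zariski closure in $\mathcal X$ would have an irreducible component $\mathcal Y$ of dimension at least $n-m$, in which points of $\mathcal B_M$ are dense. Proposition 1 would then supply a monomial $G$. Evaluating at one of these points shows that $G$ is real, which contradicts the second property.

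Apply $C^1$ cylindrical cell decomposition (van den Dries, 1998, Chapter 7), listing the coordinates of $M$ first. It writes $\mathcal B$ as a finite union of sets

$$\{(M,h(M,z)):M\in C,\ z\in(0,1)^e\},$$

where $C$ is a $C^1$ submanifold, $h$ is $C^1$, and $e$ is the dimension of the fibers of the cell. Thus $e\le n-m-1$.

Matrix inversion is locally Lipschitz, so $\mathcal M=\{T'^{-1}T:T'\in\mathcal T\}$ has Hausdorff dimension at most $m$. Each set $h\big((\mathcal M\cap C)\times(0,1)^e\big)$ therefore has Hausdorff dimension at most $m+e\le n-1$. Hence $\bigcup_{M\in\mathcal M}\mathcal B_M$ is Lebesgue null. It is invariant under rescaling $w_\emptyset$, so the corresponding set of $\theta$ is null too.

For every other $\theta$, the conclusion follows from $p_{\theta'}=Mp_\theta$ and $T-T'G=T'(M-G)$. ∎

### 4.3 Response styles and underreporting

Theorem 1 leaves one way for identification to fail: up to a small rank, the two mechanisms differ by a reweighting and relabeling of the true patterns. For types S and U, that reweighting and relabeling must be trivial at nearly every pattern.

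**Theorem 2.** *Let $\mathcal T$ be an error model with $m$ parameters, and let $T$ be an invertible error matrix. Suppose that $T$ and all members of $\mathcal T$ are of type S with $\kappa$ styles, or that all are of type U with order $t$. Put $c=2\kappa-1$ in the first case and $c=t+2$ in the second. Assume (1) and*

$$L:=(9d)^cR<2^{d-r}.\tag{5}$$

*Then, for almost every $\theta$, every $T'\in\mathcal T$ and $\theta'\in\mathbb R^{n-1}$ with $T'p_{\theta'}=Tp_\theta$ satisfy*

$$\theta'=\theta,\qquad T'_a=T_a\ \text{ for all but at most }L\text{ patterns }a.$$

**Proof.** Condition (5) implies $3R<2^{d-r}$, so Theorem 1 provides $G$. It suffices to show that both $T'_a=T_a$ and $p_{\theta'}(a)=p_\theta(a)$ hold outside at most $L$ patterns. Indeed, $\log p_{\theta'}-\log p_\theta$ is a polynomial of degree at most $r$, which then vanishes by Lemma 1(a).

*Type S.* Let $\mathcal O$ be the span of the linear operators that act on at most $c$ variables and as the identity on the rest. Then $\dim\mathcal O\le(4d)^c$.

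We claim that if $z\ne0$ is a linear combination of $2\kappa$ product distributions, then one of these distributions lies in $\mathcal Oz$. Suppose that two terms with nonzero coefficients have different factors at variable $j$. Distinct probability vectors in $\mathbb R^2$ are linearly independent, so the two functionals that annihilate these factors span the dual space. Contracting variable $j$ with a suitable one of them leaves a nonzero vector with fewer terms.

After at most $2\kappa-1$ such contractions, all surviving terms have the same remaining factors. The result is a nonzero multiple of a marginal of one of the original distributions. Rescaling and restoring its contracted factors proves the claim.

Let $U$ be the column space of $T-T'G$, so that $\dim U\le R$. The columns of this matrix are $T_{\sigma b}-g_bT'_b$. If such a column is nonzero, the claim places either column $\sigma b$ of some $T^{(i)}$ or column $b$ of some $T'^{(i)}$ in $\operatorname{span}(\mathcal OU)$. This space has dimension at most $(4d)^cR$, and each of the $2\kappa$ style matrices has independent columns. Hence

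$$T_{\sigma b}=g_bT'_b\quad\text{for all but at most }2\kappa(4d)^cR\text{ patterns }b.$$

When this equality holds, summing the entries gives $g_b=1$. The unique most likely report is $\sigma b$ on the left and $b$ on the right, so $\sigma b=b$. Thus $T_b=T'_b$ and $(Gp_\theta)(b)=p_\theta(b)$. Together with the $R$ cells from Theorem 1, there are at most $\big(2\kappa(4d)^c+1\big)R\le L$ exceptions.

*Type U.* The matrix $M=T'^{-1}T$ has $M_{ba}=0$ unless $b\subseteq a$, and $M_{aa}=T(a\mid a)/T'(a\mid a)>0$. Let $G_0$ be its diagonal part, and let $B$ be the set of rows in which $G$ and $G_0$ differ.

At least $|B|/(d+1)$ patterns in $B$ have the same size. The graph joining $b$ to $\sigma b$ when $\sigma b\ne b$ is 3-colorable, so at least a third of those patterns form an independent set $I$. Distinct patterns of equal size are incomparable. The $I\times I$ submatrix of $M-G$ is therefore diagonal, with nonzero diagonal entries. Consequently,

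$$|B|\le3(d+1)R,\qquad\operatorname{rank}(T-T'G_0)\le R+|B|\le(3d+4)R.$$

Column $a$ of $Q=T-T'G_0$ is

$$T(a\mid a)\left(\frac{T_a}{T(a\mid a)}-\frac{T'_a}{T'(a\mid a)}\right).$$

A column of type U is determined by the ratios $T(a\setminus Z\mid a)/T(a\mid a)$ with $|Z|\le t$. To see this, consider a larger $Z$. If one of its subsets of size at most $t$ has ratio zero, so does $Z$. Otherwise Möbius inversion recovers all the factors $\lambda_F(a)$ with $F\subseteq Z$. Normalization then determines the column.

It follows that if $T_a\ne T'_a$, column $a$ of $Q$ is nonzero in some row $a\setminus Z$ with $1\le|Z|\le t$. That row has at most $d^t$ nonzero entries among the columns of size $|a|$.

Fix a size. Among the columns of that size with $T_a\ne T'_a$, choose one together with such a row, discard all columns that are nonzero in that row, and repeat. The chosen rows and columns form a nonsingular triangular submatrix. Hence each size has at most $d^t\operatorname{rank}Q$ columns with $T_a\ne T'_a$. In total there are at most $d^{t+1}(3d+4)R$.

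If $a\notin B$ and $T_a=T'_a$, then $(Gp_\theta)(a)=M_{aa}p_\theta(a)=p_\theta(a)$. Including the $R$ cells from Theorem 1, there are at most $(3d+4)(d^{t+1}+1)R\le L$ exceptions. ∎

To interpret the conditions, fix $r$ and $c$. For a sufficiently large constant $C$ and all large $d$, the choice $u=d-\lceil C\log d\rceil$ satisfies (5) and gives $L\le2^d/d$. Condition (1) then permits

$$m\le\binom u{\le r-1}-2=\Big(1-O\Big(\frac{\log d}d\Big)\Big)n_1.$$

If $m\le(1-\varepsilon)n_1$ for a fixed $\varepsilon>0$, we may take $u=\lceil(1-\varepsilon/r)d\rceil$ for large $d$. The exceptional fraction $L/2^d$ is then exponentially small.

Theorem 2 does not require the true matrix $T$ to belong to $\mathcal T$. For almost every $\theta$, a misspecified error model of the correct type either gives the right $\theta$ or fails to reproduce the observed distribution.

For regression models of the errors, there are no exceptional patterns.

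**Corollary 1.** *Let the reports be conditionally independent, with*

$$P(\tilde A_j=1\mid A=a)=\Psi_j(f_j(a)).$$

*Here the $\Psi_j$ are fixed, injective and locally Lipschitz. The $f_j$ range over linear spaces of polynomials of degree at most $r$, of total dimension $m$. Restrict the coefficients so that the error matrix is invertible and all error probabilities are below $1/2$. If (1) and (5) hold with $c=1$, then for every admissible $(f_j)$ and almost every $\theta$, the observed distribution determines $\theta$ and every $f_j$.*

**Proof.** By Theorem 2, a competing explanation has $\theta'=\theta$, and $f'_j=f_j$ outside fewer than $2^{d-r}$ patterns. Apply Lemma 1(a). ∎

For example, with $r=3$, $d=100$ and $u=45$, the corollary allows $1{,}034$ error parameters. This is enough for the sensitivity and specificity of every variable to depend arbitrarily on two other specified variables. With $r=4$, $d=120$ and $u=52$, it allows $23{,}477$ parameters. Every report may then have its own logit, probit or complementary log-log regression on all 120 true values.

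Finally, given $N$ independent reports $\tilde a_1,\dots,\tilde a_N$, the full likelihood estimator maximizes

$$\sum_{i=1}^N\log\sum_aT_\beta(\tilde a_i\mid a)\,p_\theta(a).$$

**Corollary 2.** *Let $\beta\mapsto T_\beta$ be real analytic on a connected open subset of $\mathbb R^m$, and suppose this family satisfies the hypotheses of Theorem 2. For almost every $(\beta,\theta)$, the full likelihood estimator over any compact parameter set containing $(\beta,\theta)$ satisfies $\hat\theta-\theta=O_P(N^{-1/2})$ as $N\to\infty$ with $d$ fixed.*

The proof is in Appendix B. The same rate follows for the risk difference.

## 5. Limits of identifiability

We first show that the parameter count cannot be improved to first order for type S.

**Proposition 2.** *There is an error model of type S, with $\kappa=1$ and $n_1+1$ parameters, that contains a matrix $T$ with the following property. For every $\theta$, the model contains a $T'$ such that $T'p_\theta=Tp_\theta$ and $T'_a\ne T_a$ for every $a$.*

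**Proof.** Let $f$ be a multilinear polynomial of degree at most $r-1$ in $a_2,\dots,a_d$. Let $\Pi_f$ replace $A_1$ by a fresh Bernoulli draw with mean $\operatorname{expit}f$, leaving the other variables unchanged. Consider

$$(1-\epsilon)I+\epsilon\Pi_f,\qquad0\le\epsilon<\tfrac12.$$

These matrices are invertible because $\Pi_f^2=\Pi_f$. They are of type S, and the family has $n_1+1$ parameters. Take $T=I$. If $f$ is the true conditional log odds of $A_1$, then $\Pi_fp_\theta=p_\theta$. Any $\epsilon>0$ gives the required $T'$. ∎

The threshold therefore has a concrete meaning. An error model as large as one regression can describe subjects who substitute a perfectly plausible answer for the true one.

Some restriction on the dependence among errors is also necessary.

**Proposition 3.** *There is a two-parameter model of invertible underreporting matrices under which $\theta$ is not identified at any parameter value.*

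**Proof.** For $\beta_0,\beta_1>0$, let a subject answer truthfully with probability $\exp(-\beta_0-\beta_1a_1a_2)$ and otherwise deny everything. The observed probability of each $a\ne0$ is

$$p_\theta(a)\exp(-\beta_0-\beta_1a_1a_2).$$

Increase $\theta_{\{1,2\}}$ by a small $\gamma>0$, so that $p_{\theta'}(a)=p_\theta(a)e^{\gamma a_1a_2}/z$ for a normalizing constant $z$ near one. Put $\beta'_1=\beta_1+\gamma$ and $\beta'_0=\beta_0-\log z$. The observed probabilities of all nonzero patterns are unchanged, and hence so is that of the zero pattern. ∎

Here misreporting acts like selection bias. This is the exception left by Theorem 1: the matrix $T-T'G$ has rank at most one for a diagonal $G$.

## 6. Related work

**Identification from one report.** Besides Adams et al. (2019), Duan et al. (2021) characterize identifiability of logistic regression with a misclassified response. Shajarisales et al. (2020) and Tomo et al. (2026) treat covariate-dependent reporting through products of sigmoids. These results use specific links and accurately observed covariates. Chen et al. (2008) use a moment restriction on an accurately observed outcome. Our setting differs in assuming a joint log-linear law for binary variables, and our theorems do not contain these results.

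**Noisy tables and networks.** Korn (1981) studied which hierarchical log-linear models are preserved by classification error. The idea that failure of such preservation can identify the errors is the content of Theorem 1 of Adams et al. (2019), and it is our starting point. Van den Hout & van der Heijden (2004) fit log-linear models with known misclassification probabilities, and Goel et al. (2019) learn Ising models with known flip rates. For unknown rates, Bresler et al. (2008) give a nonidentifiable example. Katiyar et al. (2020) and Casanellas et al. (2021) identify trees up to exchanges of leaves with their neighbors. These works on networks assume independent, nondifferential errors.

**Generic identifiability.** Tensor methods identify latent class models when the observed variables sufficiently outnumber the latent ones (Allman et al., 2009; Gu & Xu, 2021). Our problem has as many latent classes as observed cells. Tsakiris & Peng (2019) recover a point of a generic subspace after an unknown transformation from a finite set, under conditions on eigenspaces that resemble our rank condition. In our setting the model is fixed and nonlinear, and the transformations form a continuum.

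**Tools.** Counting dimensions by values of a valuation is standard in the theory of Newton–Okounkov bodies (Kaveh & Khovanskii, 2012). Passing from logarithmic derivatives to multiplicative relations is the Kolchin–Ostrowski argument (Kolchin, 1968; see also Ax, 1971). The rank bound in Appendix A is known (Wei, 1991; Keevash & Sudakov, 2005). To our knowledge, Proposition 1 and its statistical consequences are new.

## 7. Discussion

For a large log-linear model, false positives, differential error and errors in every variable need not prevent identification. Within the two types considered here, it is enough to count the parameters of the error model. An analyst can choose its form on substantive grounds without proving a new identifiability theorem for each choice.

The results have several limits. The log-linear form of the true distribution is an assumption, and identification depends on it. The exceptional set of $\theta$ depends on $T$ and $\mathcal T$, and it may contain sparse submodels. Condition (5) requires dozens of variables. For $r=2$ the permitted count is below $d$, so separate sensitivities and specificities for all variables are covered only when $r\ge3$. We give no finite-sample bound or efficient algorithm, and the constant in Corollary 2 may be very large.

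Proposition 2 concerns joint identification of the distribution and the errors for type S. We do not know whether $\theta$ alone remains identified beyond that threshold, or whether the same threshold is sharp for type U. A quantitative version of Proposition 1 would be a first step toward determining the sample sizes that these models require.

## A. Proof of Lemma 1

**(a)** Choose a monomial $a^F$ of highest degree with nonzero coefficient. Every assignment of the variables outside $F$ leaves a nonzero multilinear polynomial in the variables of $F$. Each of the $2^{d-|F|}\ge2^{d-r}$ assignments therefore extends to a pattern where the polynomial is nonzero.

**(b)** We first prove the following rank bound. On any set $S$ of $2^u$ binary vectors, the monomials of degree at most $s$ span a space of functions of dimension at least $\binom u{\le s}$.

Order the multilinear monomials by degree and then lexicographically. Select a monomial if its restriction to $S$ is not a combination of earlier ones. Exactly $2^u$ monomials are selected. If $f_i$ of them have degree $i$, the dimension in question is $\sum_{i\le s}f_i$. The selected monomials are closed under taking divisors, because multiplying a relation by further variables preserves its leading monomial.

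If $f_i\ge\binom ui$ for all $i\le s$, the bound holds. Otherwise $f_i<\binom ui$ for some $i\le s$. By the Kruskal–Katona theorem, a nonempty family of at least $\binom uj$ sets of size $j>i$ has at least $\binom ui$ subsets of size $i$. Hence $f_j\le\binom uj$ for every $j>s$, and

$$\sum_{j\le s}f_j\ge2^u-\sum_{j>s}\binom uj=\binom u{\le s}.$$

Now group the patterns by the coset of $v(a)$ modulo $W$, and choose the lexicographically first pattern of each group as its representative. Every other pattern $a$, with representative $b$, has a coordinate $j$ with $a_j=1$ and $b_j=0$. Assign $a$ to one such $j$.

The coordinates of $v(a)-v(b)\in W$ indexed by sets containing $j$ are exactly the monomials of degree at most $r-1$ in the other variables, evaluated at $a$. If $2^u$ patterns were assigned to the same $j$, the rank bound would give

$$\dim W\ge\binom u{\le r-1}>m+1,$$

a contradiction. Thus fewer than $d\,2^u=D$ patterns are not representatives. ∎

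## B. Proof of Corollary 2

Let $\Phi(\beta,\theta)=T_\beta p_\theta$, and let $\rho$ be the maximal rank of its derivative. By analyticity, the set $Z$ where the rank is smaller is null. By the Sard–Federer theorem (Federer, 1969, Theorem 3.4.3), $\Phi(Z)$ has zero $\rho$-dimensional Hausdorff measure. Outside $Z$, the constant rank theorem writes $\Phi$ locally as a projection onto $\rho$ coordinates followed by an embedding. Hence $\Phi^{-1}(\Phi(Z))$ is null as well.

The set of parameters whose fiber under $\Phi$ contains a different value of $\theta$ is $\sigma$-compact. It is null by Theorem 2 and Fubini's theorem. In each constant rank chart, $\theta$ is therefore constant on almost every slice of the projection, and by continuity on every slice. So $\theta$ is a smooth function of $\Phi$ in that chart.

Fix a true parameter outside these null sets, and a compact parameter set containing it. The part of its fiber in the compact set is covered by finitely many such charts, and $\theta$ is constant on the fiber. Away from these charts, $\Phi$ is bounded away from its true value. Hence there is a constant $C$ such that, throughout the compact set,

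$$\|\theta'-\theta\|\le C\,\|\Phi(\beta',\theta')-\Phi(\beta,\theta)\|_1.\tag{6}$$

Let $\hat q$ be the empirical distribution of the reports. By the definition of the estimator,

$$\mathrm{KL}\big(\hat q\,\|\,\Phi(\hat\beta,\hat\theta)\big)\le\mathrm{KL}\big(\hat q\,\|\,\Phi(\beta,\theta)\big)=O_P(1/N).$$

Pinsker's inequality and the triangle inequality give $\|\Phi(\hat\beta,\hat\theta)-\Phi(\beta,\theta)\|_1=O_P(N^{-1/2})$. Inequality (6) completes the proof. ∎
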